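\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dfix}{\delta_{\mathrm{fix}}}
\newcommand{\dDT}{\delta_{\mathrm{DT}}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{wid}
\newcommand{\Proof}{\medskip\noindent{\bf Proof.} }
\newcommand{\Remark}{\medskip\noindent{\bf Remark.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf The convex-concave procedure for the $q$-ratio sparsity with $1<q\le 2$: exact Gaussian asymptotics and recovery beyond the Donoho--Tanner threshold}
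\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In practice the $q$-ratio sparsity is minimized by a convex-concave procedure (CCP), which starts from basis pursuit and solves a sequence of linear programs with the same measurement matrix. We analyze CCP for $1<q\le2$ and noiseless Gaussian measurements, when the sparsity and the number of measurements are proportional to the dimension and the entries of the signal have a limiting law. We prove that the iterates follow an explicit state evolution for any fixed number of steps, up to the first step with vanishing error. Above an explicit sampling ratio, where the signal becomes a stable fixed point, exact recovery in boundedly many steps holds if and only if this recursion terminates. As a consequence, for every signal law, one step of CCP recovers the signal at sampling ratios strictly below the Donoho--Tanner threshold. For each finite $q>2$ there are laws for which CCP needs more measurements than basis pursuit, and for a fixed number of steps the gain vanishes as $q\downarrow1$.
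\end{abstract}

\noindent{\bf Keywords}: Compressive sensing, $q$-ratio sparsity, convex-concave procedure, state evolution, phase transition

\medskip
\noindent{\bf Mathematics Subject Classification (2020)}: 94A12, 90C32, 60D05.

\section{Introduction}

The standard way to recover a sparse vector $x\in\R^N$ from $y=Ax$, where $A\in\R^{m\times N}$ and $m<N$, is basis pursuit:
\begin{align}
\min_{z\in\R^N}\lVert z\rVert_1\quad\text{subject to}\quad Az=y. \label{bp}
\end{align}
For Gaussian $A$ its performance is known exactly. If $m/N\to\delta$ and $\lVert x\rVert_0/N\to\rho$, it succeeds when $\delta$ exceeds the Donoho--Tanner threshold $\dDT=\dDT(\rho)$ and fails when $\delta<\dDT$ \cite{DT,Stojnic,ALMT}.

Scale invariant models were proposed in the hope of passing this threshold. Generalizing the $\ell_1/\ell_2$ model \cite{Rahimi,Wang}, Zhou and Yu \cite{ZY} replaced the objective in (\ref{bp}) by the $q$-ratio sparsity $s_q(z)=(\lVert z\rVert_1/\lVert z\rVert_q)^{q/(q-1)}$ of \cite{Lopes}. They minimized it by a convex-concave procedure (CCP) started from the solution of (\ref{bp}). In their Gaussian experiments this procedure outperformed the competing methods. The best exponent was $q=1.5$, and both smaller and larger exponents did worse. Their recovery conditions, however, are more restrictive than those for (\ref{bp}), and they asked for sharper ones.

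The theory of ratio models gives sufficient conditions for $x$ to be a local or global minimizer, and convergence of algorithms to critical points, see \cite{Xu,Wang} and the recent works \cite{YH,ZHW}. Such results do not say which point CCP returns. For other iterated $\ell_1$ methods, \cite{YX} compares separable concave penalties with basis pursuit, and \cite{KXAH} shows that a two-step reweighted method improves the threshold for Gaussian and certain other amplitude laws.

Exact asymptotics are available for a single convex program \cite{TOH,MM}, for message passing with convex or non-convex penalties \cite{DMM,BM,Zheng}, and for iterations that use a fresh matrix at every step \cite{CPT}. The work closest to ours is \cite{CM,CCPV}, which treats several convex programs sharing one matrix by a sequential form of Gordon's inequality. The general state evolution in \cite{CCPV} is for smooth and strongly convex steps. The steps of CCP are linear programs, and exact recovery occurs precisely when one of them becomes degenerate.

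This paper makes four contributions, all for noiseless Gaussian measurements in the proportional regime specified in Section 2.
\begin{enumerate}
\item[(1)] For $1<q\le2$ we find the limiting joint law of any fixed number of iterates, up to the first one with vanishing error (Theorem 1). No smoothing, sample splitting or non-degeneracy assumption is needed.
\item[(2)] For $1<q\le2$ and $\delta$ above an explicit value $\dfix$, we give a necessary and sufficient condition for exact recovery in boundedly many steps (Theorem 2).
\item[(3)] For $1<q\le2$, every $\rho$ and every law of the amplitudes, one step of CCP lowers the threshold strictly below $\dDT$. Each further step lowers it strictly again, unless $\dfix$ has been reached (Theorem 3).
\item[(4)] For a fixed number of steps the gain disappears as $q\downarrow1$ (Theorem 4). For each finite $q>2$ there are laws for which CCP has an explicit sharp threshold above $\dDT$ (Theorem 5).
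\end{enumerate}

The main tool is Lemma 1. It shows that conditioning on slightly perturbed primal and dual solutions of the earlier programs leaves $\ker A$ uniformly distributed subject to a few linear constraints, up to a density of subexponential size. It combines the conditioning method of \cite{Bolthausen,BM,RSF} with a change of variables of Kac--Rice type. The idea of conditioning on optimality equations comes from \cite{CM,CCPV}, and \cite{CCPV} also poses its recursion in a Hilbert space. Our use of Gordon's theorem with duality to locate near-minimizers follows \cite{Stojnic,TOH,MM}.

Section 2 describes the procedure and the setting. Section 3 constructs the limiting recursion, and Section 4 proves that the iterates follow it. Section 5 gives the recovery results, Section 6 studies the role of $q$, and Section 7 concludes.

For $u,v\in\R^N$ we write $\ip uv=u^Tv/N$ and $\lVert v\rVert=\lVert v\rVert_2/\sqrt N$. For random variables we write $\ip UV=\E UV$ and $\lVert V\rVert=(\E V^2)^{1/2}$. Distances refer to these norms, while $\lVert\cdot\rVert_p$ is the usual $\ell_p$ norm. Scalar functions, such as $\soft(u,\theta)=\sign(u)(|u|-\theta)_+$, act on vectors entrywise. For a list $\mathbf p=(v^1,\dots,v^k)$ of vectors and a random vector $\mathbf P\in\R^k$, let $d_W(\mathbf p,\mathbf P)$ be the quadratic Wasserstein distance between the empirical law of the $N$ points $(v^1_i,\dots,v^k_i)$ and the law of $\mathbf P$. We write $\mathbf p\Rightarrow\mathbf P$ if it tends to zero in probability. The letters $G$ and $g$ denote a standard Gaussian variable and vector, and ``w.h.p.'' means with probability tending to one as $N\to\infty$.

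\section{Methodology}

The following assumptions hold throughout. The matrix $A$ has i.i.d.\ centered Gaussian entries, $m/N\to\delta\in(0,1)$ and $y=Ax$. The signal is deterministic, and for some $X\in L^2$,
\[
x\Rightarrow X,\qquad \lVert x\rVert_0/N\to\rho=\Prob(X\ne0)\in(0,1).
\]
This holds almost surely if the entries of $x$ are independent copies of $X$. The kernel $K=\ker A$ is a uniformly distributed subspace of codimension $m$. Except in Theorem 5 we take $1<q\le2$.

Put $\varphi(u)=|u|^{q-1}\sign(u)$ and fix any constant $a>\E|X|$. Let $z^0$ solve (\ref{bp}), and for $t\ge1$ let $z^t$ solve
\begin{align}
\max_{z\in\R^N}\ \frac{\varphi(z^{t-1})^Tz}{\lVert z\rVert_1}\quad\text{subject to}\quad Az=y,\quad\lVert z\rVert_1\le aN. \label{ccp}
\end{align}
In the variables $z/\lVert z\rVert_1$ and $1/\lVert z\rVert_1$, this is the linear program in Algorithm 3 of \cite{ZY}, with zero noise and input $t_0=1/(aN)$. Ties may be broken by any measurable rule. For $q\le2$, Jensen's inequality gives
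\begin{align}
\lVert\varphi(z)-\varphi(z')\rVert\le2\lVert z-z'\rVert^{q-1}. \label{holder}
\end{align}

We use two known results. For $\mathcal B\subseteq\R^N\setminus\{0\}$ let $\wid(\mathcal B)=\E\sup_{v\in\mathcal B}\ip gv/\lVert v\rVert$. By Gaussian concentration, this supremum has variance at most $1/N$.

\medskip\noindent{\bf (G)} (\cite{Gordon}, \cite[Theorem 9.21]{FR}) Let $L\subseteq\R^N$ be a subspace, let $\mathcal B\subseteq L\setminus\{0\}$, and let $E$ be a uniformly distributed subspace of $L$ of codimension $k$ in $L$. If $k/N\to\alpha>0$ and $\limsup\wid(\mathcal B)<\sqrt\alpha$, then $\Prob(E\cap\mathcal B\ne\emptyset)\le e^{-cN}$ for some $c>0$ and all large $N$.

\medskip\noindent{\bf (C)} (\cite[Section 5.3]{Meckes}) If $O$ is Haar distributed on $SO(n)$, $n\ge3$, and $\psi$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\E e^{2(\psi(O)-\E\psi(O))}\le c_0e^{c_0\Lambda^2/n}$ for an absolute constant $c_0$.

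\medskip
Since $\ip gh\le\tau\lVert h\rVert_1/N+\lVert\soft(g,\tau)\rVert\lVert h\rVert$ for every $\tau>0$, (G) gives Kashin's inequality: w.h.p.
\begin{align}
\lVert h\rVert\le c(\delta)\lVert h\rVert_1/N\quad\text{for all }h\in K. \label{kashin}
\end{align}
In particular, w.h.p.\ the feasible set of (\ref{ccp}) is bounded in $\lVert\cdot\rVert$ by a constant independent of $q$ and $t$.

\section{The limiting recursion}

The limit of CCP is obtained by running CCP on random variables, with the kernel replaced at each step by a convex cone. We work on a probability space carrying $X$, standard Gaussians $G_0,G_1,\dots$ and a uniform variable, all independent. Let $\cF_t=\sigma(X,G_0,\dots,G_{t-1})$.

\begin{definition}
Suppose that $U_s,V_s\in L^2$ have been defined for $s<t$. Let $\cU_t=\mathrm{span}(U_s)_{s<t}$, $\cV_t=\mathrm{span}(V_s)_{s<t}$ and
\[
\cK_t=\big\{H\in L^2:\ H\perp\cV_t,\ \ \sqrt\delta\,\dist(H,\cU_t)\le\ip{G_t}H\big\}.
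\]
Let $Z_0$ minimize $\E|Z|$ over $X+\cK_0$. For $t\ge1$ let $Z_t$ attain
\begin{align}
\beta_t=\max\Big\{\frac{\ip{\varphi(Z_{t-1})}Z}{\E|Z|}:\ Z\in X+\cK_t,\ \E|Z|\le a\Big\}. \label{se}
\end{align}
Put $H_t=Z_t-X$. If $H_t=0$, the recursion terminates and we set $T(\delta)=t$. Otherwise let $U_t$ be the normalized component of $H_t$ orthogonal to $\cU_t$, and define $V_t$ by
\begin{align}
G_t=\sqrt\delta\,U_t+\sqrt{1-\delta}\,V_t. \label{split}
\end{align}
If the recursion never terminates, set $T(\delta)=\infty$.
\end{definition}

The next proposition shows that this definition makes sense, and that termination is the only way in which a step can degenerate.

\begin{proposition}
For each integer $t\le T(\delta)$, the variable $Z_t$ exists and is unique. Put $C_0=0$. For $t\ge1$ there is $\lambda_t\in(0,1/\beta_t]$ such that the following holds with $C_t=\lambda_t\varphi(Z_{t-1})$. The variable $Z_t$ is the unique minimizer of
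\[
\Phi_t(Z)=\E|Z|-\ip{C_t}Z
\]
over $X+\cK_t$, and for $t\ge1$ the minimum $v_t=\Phi_t(Z_t)$ equals $a(1-\lambda_t\beta_t)$. If $t<T(\delta)$, then in addition:
\begin{enumerate}
\item[(i)] $U_0,V_0,\dots,U_t,V_t$ are well defined and orthonormal.
\item[(ii)] $Z_t=\soft(B_t+\sigma_tG_t,\theta_t)$ for some $\sigma_t,\theta_t>0$ and $B_t\in X+\theta_tC_t+\cU_t+\cV_t$, and $\Prob(Z_t\ne0)=\delta$.
\item[(iii)] The variable $W_t=(B_t+\sigma_tG_t-Z_t)/\theta_t-C_t$ lies in $\cV_{t+1}\setminus\cV_t$.
\end{enumerate}
\end{proposition}

\Remark Each non-terminal step is a finite-dimensional computation. Write $B_t=X+\theta_tC_t+\sum_{s<t}(\alpha_sU_s+\alpha_s'V_s)$. The optimality conditions in the proof become $2t+3$ equations for $2t+3$ scalars:
\begin{gather*}
\ip{H_t}{U_s}=\alpha_s,\quad\ip{H_t}{V_s}=0\quad(s<t),\qquad \lVert H_t\rVert^2=\delta\sigma_t^2+\sum_{s<t}\alpha_s^2,\\
\Prob(Z_t\ne0)=\delta,\qquad\min\{a-\E|Z_t|,\ \Phi_t(Z_t)\}=0.
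\end{gather*}
For $t=0$ the last equation is absent, and we obtain the known equations for basis pursuit \cite{DMM}. The terms in $U_s$ and $V_s$ record the effect of reusing the matrix.

\Proof We use induction on $t$, drop the index $t$ from $G,C,\Phi,\cU,\cV,\cK,v$, and write $d(H)=\dist(H,\cU)$.

\emph{Existence.} For $s<t$, part (ii) shows that $H_s$ is $\cF_{s+1}$-measurable but not $\cF_s$-measurable. So $X,H_0,\dots,H_{t-1}$ are linearly independent, and all elements of $\cU+\cV$ are $\cF_t$-measurable. In particular $d(X)>0=\ip GX$, and hence $0\notin X+\cK$. For $H\in\cK$ we have
\[
\lVert H\rVert\le\sum_{s<t}|\ip{U_s}H|+\delta^{-1/2}\ip GH.
\]
Bound each term using $|\ip YH|\le\tau\E|H|+\lVert Y1_{\{|Y|>\tau\}}\rVert\lVert H\rVert$ with $\tau$ large. This gives $\lVert H\rVert\le c\,\E|H|$ on $\cK$. The closed convex set $\{Z\in X+\cK:\E|Z|\le a\}$ is therefore weakly compact, and the weakly lower semicontinuous function $\E|Z|$ has a positive minimum on it. This settles existence for $t=0$. For $t\ge1$, the variable $Z_{t-1}$ is feasible in (\ref{se}) and has a positive ratio, so a weak limit of a maximizing sequence is a maximizer.

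\emph{Multipliers.} For $t\ge1$ the maximizers in (\ref{se}) are the minimizers of $\E|Z|-\beta_t^{-1}\ip{\varphi(Z_{t-1})}Z$ on the same set. The constraint $\E|Z|\le a$ is strict at $Z=X$, so it has a Lagrange multiplier $\mu\ge0$. Put $\lambda_t=1/((1+\mu)\beta_t)$. Every maximizer $Z$ then minimizes $\Phi$ over $X+\cK$, with value $(1-\lambda_t\beta_t)\E|Z|$. This equals $a(1-\lambda_t\beta_t)$ because $\mu(a-\E|Z|)=0$. For all $t$ it remains to study the minimizers of $\Phi$.

The inequality defining $\cK$ is strict at $H=G\in\cV^\perp$. The multiplier rule at one minimizer thus gives $\kappa\ge0$, $W'\in\cV$, a subgradient $S$ of $\E|\cdot|$ and a subgradient $U$ of $d$, such that
\begin{align}
S-C=W'+\kappa(G-\sqrt\delta\,U),\qquad |S|\le1,\quad U\perp\cU,\quad\lVert U\rVert\le1. \label{kkt}
\end{align}
Complementary slackness gives $v=\ip{S-C}X$. Hence, for every $H\in L^2$ and $Z=X+H$,
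\begin{align}
\Phi(Z)-v=\E(|Z|-SZ)+\ip{W'}H+\kappa\big(\ip GH-\sqrt\delta\,d(H)\big)+\kappa\sqrt\delta\big(d(H)-\ip UH\big). \label{identity}
\end{align}
For $H\in\cK$ the second term is zero and the others are non-negative. If $H^\circ$ is the component of $H$ orthogonal to $\cU$, we also have
\begin{align}
\lVert H^\circ-d(H)U\rVert^2\le2d(H)\big(d(H)-\ip UH\big). \label{align}
\end{align}

\emph{The multiplier $\kappa$ is positive.} Suppose $\kappa=0$. For $t=0$ we get $S=0$, so the minimizer is $Z=0$, which is infeasible. For $t\ge1$ we get $|C+W'|\le1$. Here $W'$ is a combination of $W_0,\dots,W_{t-1}$, and $|W_{t-1}|\le1+|C_{t-1}|$. So $|W'|$ is bounded by an $\cF_{t-1}$-measurable variable. But $|C|=\lambda_t|Z_{t-1}|^{q-1}$ is unbounded conditionally on $\cF_{t-1}$ by (ii), a contradiction. By (\ref{identity}) and (\ref{align}), every minimizer $Z=X+H$ now satisfies
\begin{align}
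SZ=|Z|,\qquad\ip GH=\sqrt\delta\,d(H),\qquad H^\circ=d(H)U. \label{slack}
\end{align}

\emph{No minimizer has $H\in\cU\setminus\{0\}$.} Otherwise, for some $s<t$, the variable $Z$ is a non-zero multiple of $Z_s$ plus an $\cF_s$-measurable variable. Given $\cF_s$, the only atom of $Z_s$ is at zero. Therefore $\Prob(Z\ne0)\ge\Prob(Z_s\ne0)=\delta$. By (\ref{kkt}),
\begin{align}
\delta\ge\E\big(G-(S-C-W')/\kappa\big)^2. \label{budget}
\end{align}
Condition on $\cF_t$. On $\{Z\ne0\}$ we have $S=\sign Z$, which is $\cF_t$-measurable, so the conditional expectation is at least $1$. On $\{Z=0\}$ it is positive, since $|S|\le1$. As $\delta<1$, the right side of (\ref{budget}) exceeds $\delta$, a contradiction.

\emph{Form and uniqueness.} If $X$ is the only minimizer, we are done. Otherwise take a minimizer $Z=X+H$ with $d(H)>0$, and write $H=H'+d(H)U$ with $H'\in\cU$. With $\sigma=d(H)/\sqrt\delta$ and $\theta=\sigma/\kappa$, equation (\ref{kkt}) becomes
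\[
Z+\theta S=B+\sigma G,\qquad B=X+H'+\theta(C+W').
\]
Thus $Z=\soft(B+\sigma G,\theta)$. Gaussian integration by parts gives $\ip GH=\sigma\Prob(Z\ne0)$, so $\Prob(Z\ne0)=\delta$ by (\ref{slack}). The vector $U_t=U$ has norm one, is orthogonal to $\cU+\cV$, and satisfies $\ip GU=\sqrt\delta$. This implies (i). Also $W_t=S-C=W'+\kappa\sqrt{1-\delta}\,V_t$, which is (iii).

By (\ref{slack}), any minimizer has the form $\tilde Z=X+bH+H''$ with $H''\in\cU$. On the event $\{|B+\sigma G|<\theta\}$ we have $|S|<1$. There $Z=\tilde Z=0$, and so $(1-b)X+H''=0$. This last variable is $\cF_t$-measurable, and the event has positive conditional probability given $\cF_t$. Hence the variable vanishes almost surely, and linear independence gives $b=1$ and $H''=0$. \done

We also need the stability of these programs and of their duals.

\begin{proposition}
Fix an integer $t\le T(\delta)$.
\begin{enumerate}
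\item[(a)] Let $H^n\in L^2$ and $M_n=1+\lVert H^n\rVert$. Suppose that the projection of $H^n$ onto $\cV_t$ has norm $o(M_n)$, and that
\[
\sqrt\delta\,\dist(H^n,\cU_t)\le\ip{G_t}{H^n}+o(M_n),\qquad\Phi_t(X+H^n)\le v_t+o(M_n).
\]
Then $H^n\to H_t$ in $L^2$.
\item[(b)] Let $W^n\in L^2$. Suppose that $\lVert(|W^n+C_t|-1)_+\rVert\to0$, that the projection of $W^n$ onto $\cU_t$ tends to zero, and that
\[
\sqrt{1-\delta}\,\dist(W^n,\cV_t)\le\ip{G_t}{W^n}+o(1).
\]
Then $\limsup\ip{W^n}X\le v_t$. If moreover $\ip{W^n}X\to v_t$ and $t<T(\delta)$, then $W^n\to W_t$ in $L^2$.
\end{enumerate}
\end{proposition}

\Proof (a) Divide (\ref{identity}) by $M_n$ and use $\kappa>0$ and (\ref{align}). The distance from $H^n/M_n$ to the finite-dimensional space $\cU_t+\R U$ tends to zero. So every subsequence has a further subsequence along which $H^n/M_n\to\bar H$ and $1/M_n\to\tau$. The limits satisfy
\[
\bar H\in\cK_t,\qquad\tau+\lVert\bar H\rVert=1,\qquad\Phi_t(\tau X+\bar H)\le\tau v_t.
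\]
Since $\Phi_t$ is sublinear and $\cK_t$ is a convex cone, $X+(H_t+\bar H)/(1+\tau)$ is a minimizer. Uniqueness gives $\bar H=\tau H_t$. Hence $\tau>0$ and $H^n\to H_t$.

(b) The sequence $W^n$ is bounded, and
\begin{align}
v_t-\ip{W^n}X=\E\big(|Z_t|-(W^n+C_t)Z_t\big)+\ip{W^n}{H_t}. \label{dualid}
\end{align}
The first term on the right is at least $-o(1)$, which settles the case $H_t=0$. Otherwise $\ip{W^n}{H_t}=\sqrt\delta\sigma_t\ip{W^n}{U_t}+o(1)$. Let $Y^n$ be the component of $W^n$ orthogonal to $\cV_t$. By (\ref{split}),
\[
\sqrt\delta\,\ip{W^n}{U_t}\ge\sqrt{1-\delta}\,\big(\lVert Y^n\rVert-\ip{Y^n}{V_t}\big)-o(1)\ge-o(1).
\]
This proves the first claim.

If $\ip{W^n}X\to v_t$, both terms on the right of (\ref{dualid}) tend to zero, and so $Y^n-\lVert Y^n\rVert V_t\to0$. The sequence $W^n$ is then precompact, and each limit point has the form $bW_t+W''$ with $W''\in\cV_t$. On $\{Z_t\ne0\}$ both this limit point and $W_t$ equal $\sign Z_t-C_t$. Each sign of $Z_t$ has positive conditional probability given $\cF_t$. Hence $(b-1)(\pm1-C_t)+W''=0$ almost surely for both signs, which gives $b=1$ and $W''=0$. \done

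\section{State evolution}

The cost vector in (\ref{ccp}) depends on $K$, so (G) cannot be applied to it directly. We therefore build an auxiliary trajectory whose dependence on $K$ can be computed, and show afterwards that CCP stays close to it.

Let $\Pi_K$ be the orthogonal projection onto $K$, let $R=2\Pi_K-I$, and put $\epsilon=N^{-1/4}$. Let $\xi^0,\xi^1,\dots$ be standard Gaussian vectors, independent of each other and of $K$. For integers $t\le T(\delta)$ we define $h^t\in K$ and $w^t\in K^\perp$ recursively. Put $c^0=0$ and $c^t=\lambda_t\varphi(x+h^{t-1})$ for $t\geq1$, and set
\[
F_t(h)=\lVert x+h\rVert_1/N-\ip{c^t}{x+h},\qquad\Gamma_t(r)=2\big(\soft(x+r+c^t,1)-x\big)-r.
\]
The map $(I+\Gamma_t)/2$ is the proximal map of $NF_t$, and $\Gamma_t$ is $1$-Lipschitz. A pair $h\in K$, $w\in K^\perp$ satisfies the optimality condition $w\in\partial(NF_t)(h)$ exactly when $r=h+w$ solves $Rr=\Gamma_t(r)$. We perturb this equation and define
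\begin{align}
Rr^t=(1-\epsilon)\Gamma_t(r^t)+\epsilon\xi^t,\qquad h^t=\Pi_Kr^t,\qquad w^t=r^t-h^t. \label{aux}
\end{align}
The solution $r^t$ exists and is unique by the contraction principle. Write
\[
\mathbf p^t=(x,h^0,w^0,\dots,h^{t-1},w^{t-1}),\qquad\mathbf P^t=(X,H_0,W_0,\dots,H_{t-1},W_{t-1}).
\]
Let $Q_{\mathbf p^t}$ be the uniform law on the subspaces of codimension $m$ that contain $h^0,\dots,h^{t-1}$ and are orthogonal to $w^0,\dots,w^{t-1}$. Let $L$ be the orthogonal complement of these $2t$ vectors.

\begin{lemma}
Fix an integer $t\le T(\delta)$. There is a constant $c_1=c_1(t)$ such that, for large $N$ and every measurable set $\mathcal E$ of subspaces, which may depend on $\mathbf p^t$,
\[
\Prob(K\in\mathcal E\mid\mathbf p^t)\le e^{c_1\sqrt N}\,Q_{\mathbf p^t}(\mathcal E)^{1/2}\quad\text{almost surely.}
\]
\end{lemma}

\Proof Fix $K$ and $r^0,\dots,r^{s-1}$. The map $r\mapsto Rr-(1-\epsilon)\Gamma_s(r)$ is a bi-Lipschitz bijection of $\R^N$. Changing variables one step at a time, we find that the density of $\mathbf r=(r^s)_{s<t}$ given $K$ is
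\[
J\cdot\prod_{s<t}\phi\big(Rr^s-(1-\epsilon)\Gamma_s(r^s)\big),\qquad J=\prod_{s<t}\det\big(I-(1-\epsilon)RD_s\big).
\]
Here $\phi$ is the density of $\epsilon\xi^0$, and $D_s$ is the derivative of $\Gamma_s$ at $r^s$. It exists almost everywhere and is diagonal with entries $\pm1$.

Knowing $\mathbf p^t$ is the same as knowing $(\mathbf r,\Pi_K\mathbf r)$. For a \emph{deterministic} $\mathbf r$ and a uniform $K$, the law of $K$ given $\Pi_K\mathbf r$ is $Q_{\mathbf p^t}$. To see this, replace $K$ by $OK$, where $O$ is an independent Haar element of the group of orthogonal maps fixing $\mathbf r$. Given $K$ and $\Pi_{OK}\mathbf r=O\Pi_K\mathbf r$, the map $O$ is uniform on a coset of the stabilizer of $(\mathbf r,\Pi_K\mathbf r)$. This stabilizer acts transitively on the subspaces with the same projections of $\mathbf r$ as $K$, which proves the assertion.

The factors $\phi(\cdot)$ and the matrices $D_s$ are functions of $\mathbf p^t$. By Bayes' formula, the true law of $K$ given $\mathbf p^t$ therefore has density $J/\E_QJ$ with respect to $Q=Q_{\mathbf p^t}$.

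On the convex set of matrices $M$ of operator norm at most one, the gradient of $\log\det(I-(1-\epsilon)MD_s)$ has operator norm at most $1/\epsilon$, and hence Frobenius norm at most $\sqrt N/\epsilon$. Under $Q$ we can write $R=OR_0O^T$, where $R_0$ is fixed and $O$ is a Haar rotation of $L$, extended by the identity. So $\log J$ is a $2t\sqrt N/\epsilon$-Lipschitz function of $O$. Since $\dim L\ge N-2t$, (C) and Jensen's inequality give
\[
\E_QJ^2/(\E_QJ)^2\le c_0\exp(8c_0t^2\sqrt N)
\]
for large $N$. The Cauchy--Schwarz inequality completes the proof. \done

Events that are exponentially unlikely under $Q_{\mathbf p^t}$ thus remain unlikely under the true law. This lets us apply (G) to the next linear program and to its dual.

\begin{lemma}
Fix an integer $t\le T(\delta)$ and suppose that $\mathbf p^t\Rightarrow\mathbf P^t$. For every $\gamma>0$ and every sequence $\zeta_N\downarrow0$, the following hold w.h.p.
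\begin{enumerate}
\item[(a)] Every $h\in K$ with $F_t(h)\le v_t+\zeta_N(1+\lVert h\rVert)$ satisfies $d_W\big((\mathbf p^t,h),(\mathbf P^t,H_t)\big)\le\gamma$.
\item[(b)] Every $w\in K^\perp$ with $\lVert(|w+c^t|-1)_+\rVert\le\zeta_N$ satisfies $\ip wx\le v_t+\gamma$. If moreover $\ip wx\ge v_t-\zeta_N$ and $t<T(\delta)$, then $d_W\big((\mathbf p^t,w),(\mathbf P^t,W_t)\big)\le\gamma$.
\end{enumerate}
\end{lemma}

\Proof By Lemma 1 and a subsequence argument, it suffices to fix deterministic values of $\mathbf p^t$ with $d_W(\mathbf p^t,\mathbf P^t)\to0$ and to bound the probability of failure under $Q_{\mathbf p^t}$ by $e^{-cN}$. By Proposition 1, the $2t$ vectors $h^s,w^s$ are linearly independent for large $N$. Under $Q_{\mathbf p^t}$ we then have
\[
K=\mathrm{span}(h^s)_{s<t}\oplus E,\qquad K^\perp=\mathrm{span}(w^s)_{s<t}\oplus E',
\]
where $E$ and $E'$ are uniform subspaces of $L$ of codimensions $m-t$ and $N-m-t$. Let $\Pi$ be the projection onto $L$.

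Call $h\in\R^N$ \emph{bad} if it is orthogonal to all $w^s$, satisfies the inequality for $F_t$ in (a), and violates the conclusion of (a). We claim that for large $N$ no bad $h$ has $\Pi h=0$, and that
\[
\limsup\wid\{\Pi h:h\text{ is bad}\}<\sqrt\delta.
\]
Since $h\in K$ implies $\Pi h\in E$, the claim and (G) prove (a).

Suppose that the claim fails. The supremum defining $\wid$ concentrates, and $(\mathbf p^t,g)\Rightarrow(\mathbf P^t,G_t)$ by the law of large numbers. So along a subsequence there are deterministic vectors $g$ and bad vectors $h$ with
\[
d_W\big((\mathbf p^t,g),(\mathbf P^t,G_t)\big)\to0,\qquad\ip g{\Pi h}\ge(\sqrt\delta-o(1))\lVert\Pi h\rVert.
\]
Use the uniform variable of Section 3 to realize the optimal couplings. This gives indices $i_N$, uniform on $\{1,\dots,N\}$, such that the $i_N$-th row of $(\mathbf p^t,g)$ tends to $(\mathbf P^t,G_t)$ in $L^2$. The map $v\mapsto v_{i_N}$ embeds $\R^N$ isometrically in $L^2$. Under this embedding $c^t\to C_t$ by (\ref{holder}), and the projections onto $\mathrm{span}(h^s)$ and $\mathrm{span}(w^s)$ converge in norm to those onto $\cU_t$ and $\cV_t$. The variables $h_{i_N}$ therefore satisfy the hypotheses of Proposition 2(a). They converge to $H_t$, which contradicts badness.

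For (b), call $w$ bad if it is orthogonal to all $h^s$ and violates one of the two assertions in (b). The same argument applies with $E'$, $\sqrt{1-\delta}$ and Proposition 2(b) in place of $E$, $\sqrt\delta$ and Proposition 2(a). \done

\begin{theorem}[State evolution]
Let $1<q\le2$. Under the assumptions of Section 2, for every fixed integer $t\le T(\delta)$,
\[
(x,z^0,\dots,z^t)\Rightarrow(X,Z_0,\dots,Z_t).
\]
In particular, $\lVert z^t-x\rVert_2^2/N\to\E H_t^2$ in probability.
\end{theorem}

\Proof We prove by induction on $t$ that
\[
(\mathbf p^t,h^t)\Rightarrow(\mathbf P^t,H_t),\qquad\lVert z^t-x-h^t\rVert\to0,\qquad\text{and }\ \mathbf p^{t+1}\Rightarrow\mathbf P^{t+1}\text{ if }t<T(\delta).
\]
All limits and order symbols are in probability. At step $t$ we know that $\mathbf p^t\Rightarrow\mathbf P^t$, so Lemma 2 applies.

\emph{The optimal value.} Linear programming duality and Lemma 2(b) give
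\[
\inf_KF_t=\sup\{\ip wx:\ w\in K^\perp,\ \lVert w+c^t\rVert_\infty\le1\}\le v_t+o(1).
\]
By Lemma 2(a), any $h\in K$ with $F_t(h)\le v_t+o(1)$ has $F_t(h)\to\Phi_t(Z_t)=v_t$. Hence $\inf_KF_t\to v_t$. So w.h.p.\ primal and dual solutions $h^*,w^*$ exist, with $\lVert h^*\rVert=O(1)$ and $\lVert w^*\rVert\le1+\lVert c^t\rVert$.

\emph{The auxiliary pair.} The vector $r^*=h^*+w^*$ solves $Rr^*=\Gamma_t(r^*)$. Subtracting this from (\ref{aux}) gives
\[
\lVert r^t-r^*\rVert\le(1-\epsilon)\lVert r^t-r^*\rVert+\epsilon\lVert\xi^t-Rr^*\rVert.
\]
Thus $\lVert r^t\rVert=O(1)$, and $\lVert Rr^t-\Gamma_t(r^t)\rVert=O(\epsilon)$ by (\ref{aux}). Put $\tilde h=(r^t+\Gamma_t(r^t))/2$ and $\tilde w=r^t-\tilde h$. This pair is within $O(\epsilon)$ of $(h^t,w^t)$, and
\begin{align}
\tilde w_i+c^t_i\in\partial|\cdot|(x_i+\tilde h_i)\quad\text{for all }i. \label{graph}
\end{align}
It follows that $F_t(\tilde h)=\ip{\tilde w}{x+\tilde h}$. Since $h^t\perp w^t$, we get $F_t(h^t)=\ip{w^t}x+o(1)$. The left side is at least $v_t-o(1)$, and the right side is at most $v_t+o(1)$ by Lemma 2(b). So both tend to $v_t$. Lemma 2 now gives $(\mathbf p^t,h^t)\Rightarrow(\mathbf P^t,H_t)$, and also $(\mathbf p^t,w^t)\Rightarrow(\mathbf P^t,W_t)$ if $t<T(\delta)$.

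In the latter case, let $(\mathbf P^t,H,W)$ be any subsequential limit of the empirical laws of $\mathbf p^{t+1}$. By (\ref{graph}), $W+C_t\in\partial|\cdot|(X+H)$ almost surely. Given $\mathbf P^t$, the pair $(H,W)$ thus lies on a non-decreasing curve, and so does $(H_t,W_t)$. A law on such a curve is determined by its two marginals. Hence $\mathbf p^{t+1}\Rightarrow\mathbf P^{t+1}$.

\emph{The true iterate.} Put $h=z^t-x$. We show that
\begin{align}
F_t(h)\le v_t+o(1)(1+\lVert h\rVert). \label{near}
\end{align}
For $t=0$ this holds because $h$ minimizes $F_0$ on $K$. For $t\ge1$, the induction hypothesis and (\ref{holder}) give $\lVert\lambda_t\varphi(z^{t-1})-c^t\rVert\to0$. For fixed $\gamma\in(0,1)$, the vector $x+(1-\gamma)h^t$ is feasible in (\ref{ccp}) w.h.p., because $\E|X|<a$ and $\E|Z_t|\le a$. Letting $\gamma\downarrow0$ shows that the value of (\ref{ccp}) is at least $\beta_t-o(1)$. Therefore
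\[
\lVert z^t\rVert_1/N-\lambda_t\ip{\varphi(z^{t-1})}{z^t}\le\big(1-\lambda_t\beta_t+o(1)\big)\lVert z^t\rVert_1/N\le a(1-\lambda_t\beta_t)+o(1)=v_t+o(1),
\]
and (\ref{near}) follows.

By Lemma 2(a), $\lVert h\rVert\to\lVert H_t\rVert$. By convexity the midpoint $(h+h^t)/2$ also satisfies (\ref{near}), so its norm has the same limit. The parallelogram law gives
\begin{align}
\lVert h-h^t\rVert^2=2\lVert h\rVert^2+2\lVert h^t\rVert^2-\lVert h+h^t\rVert^2\to0, \label{par}
\end{align}
which completes the induction. \done

\section{Recovery analysis}

We first find when $x$ is a stable fixed point of (\ref{ccp}). For $\omega\ge0$ let
\[
\Delta(\omega)=\inf_{\tau\ge0}\big\{\rho(1+\omega\tau^2)+(1-\rho)\E(|G|-\tau)_+^2\big\}.
\]
Then $\Delta(0)=\rho$, $\Delta(1)=\dDT$ \cite{ALMT}, and $\Delta(\omega)\to1$ as $\omega\to\infty$. For $\omega>0$ the infimum is attained at a positive $\tau$, so $\Delta$ is strictly increasing. With $\mu_p=\E(|X|^p\mid X\ne0)$, define
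\begin{align}
\omega_q=\E\Big[\Big(1-\frac{\mu_1}{\mu_q}|X|^{q-1}\Big)^2\,\Big|\,X\ne0\Big]=1-\frac{2\mu_1\mu_{q-1}}{\mu_q}+\frac{\mu_1^2\mu_{2q-2}}{\mu_q^2},\qquad\dfix=\Delta(\omega_q). \label{omega}
\end{align}
The next lemma is a width computation of the standard kind, see \cite{ALMT}.

\begin{lemma}
Let $I=\mathrm{supp}(x)$, and let $b$ be a deterministic vector supported on $I$ with $\lVert b\rVert^2\to\rho\omega$. Put $\ell(h)=\ip bh+\lVert h_{I^c}\rVert_1/N$.
\begin{enumerate}
\item[(a)] For each $\delta'>\Delta(\omega)$ there is $\gamma>0$ such that, whenever $\delta\ge\delta'$, w.h.p.\ $\ell(h)\ge\gamma\lVert h\rVert$ for all $h\in K$.
\item[(b)] If $\omega>0$ and $\delta<\Delta(\omega)$, then w.h.p.\ $\ell(h)<0$ for some $h\in K$.
\end{enumerate}
\end{lemma}

\Proof We have $\ell(h)=\max_{w\in\mathcal D}\ip wh$, where $\mathcal D=\{w:w_I=b,\ \lVert w_{I^c}\rVert_\infty\le1\}$. For each $\tau\ge0$, the quantity $\dist(g,\tau\mathcal D)^2$ converges in probability and in mean to the expression in the definition of $\Delta(\omega)$.

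(a) Since $\ip gh\le\dist(g,\tau\mathcal D)\lVert h\rVert+\tau\ell(h)$, the set $\{h:\ell(h)<\gamma\lVert h\rVert\}$ has $\limsup\wid<\sqrt{\delta'}$ for a suitable $\tau$ and small $\gamma$. Apply (G).

(b) If $\ell\ge0$ on $K$, then $K^\perp$ meets $\mathcal D$ by duality. For large $N$ we have $0\notin\mathcal D$. The function $\tau\mapsto\dist(g,\tau\mathcal D)^2$ is convex with a coercive limit, so its infimum tends to $\Delta(\omega)$ in probability. Projecting $g$ onto the cone generated by $\mathcal D$ gives
\[
\wid(\mathcal D)^2\le1-\E\inf_{\tau\geq0}\dist(g,\tau\mathcal D)^2\le1-\Delta(\omega)+o(1).
\]
Now apply (G) to $K^\perp$, which has codimension $N-m$. \done

With $b=\sign(x)$, part (a) gives the known fact that $z^0=x$ w.h.p.\ when $\delta>\dDT$.

\begin{theorem}[Exact recovery]
Let $1<q\le2$, under the assumptions of Section 2.
\begin{enumerate}
\item[(a)] If $\delta>\dfix$ and $T(\delta)<\infty$, then w.h.p.\ $z^t=x$ for all $t>T(\delta)$.
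\item[(b)] If $\delta>\dfix$ and $T(\delta)=\infty$, there is $\gamma_0>0$ such that, for every fixed $t$, the error $\lVert z^t-x\rVert$ converges in probability to a number at least $\gamma_0$.
\item[(c)] If $\delta<\dfix$ and $\omega_q>0$, then w.h.p.\ no run of (\ref{ccp}), from any starting point, converges to $x$.
\end{enumerate}
\end{theorem}

\Remark We have $\omega_q=0$ only when $|X|$ is constant on $\{X\ne0\}$. Then $\dfix=\rho$, so the case omitted from (c) is one with fewer measurements than non-zero entries.

\Proof For $z$ with $\varphi(z)^Tx>0$, put $c(z)=\lVert x\rVert_1\varphi(z)/\varphi(z)^Tx$. We apply Lemma 3 to $b=\sign(x)-c(x)$, for which $\lVert b\rVert^2\to\rho\omega_q$. Since $c(z)^Tx=\lVert x\rVert_1$, we have
\begin{align}
\lVert x+h\rVert_1/N-\ip{c(z)}{x+h}\ge\ell(h)-\lVert c(z)-c(x)\rVert\lVert h\rVert. \label{local}
\end{align}
When $z^{t-1}=z$, the left side is positive exactly when $x+h$ has a smaller ratio than $x$ in (\ref{ccp}). By (\ref{holder}), $c(\cdot)$ is continuous at $x$, uniformly in large $N$. Lemma 3(a) thus gives, for each $\delta'>\dfix$, a number $\gamma_0>0$ such that for all $\delta\ge\delta'$, w.h.p.
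\begin{align}
\text{for all }t\geq1,\qquad\lVert z^{t-1}-x\rVert\le\gamma_0\ \Longrightarrow\ z^t=x. \label{capture}
\end{align}
Together with Theorem 1 this proves (a). If $T(\delta)=\infty$ and $\lVert H_t\rVert<\gamma_0$ for some $t$, then $z^{t+1}=x$ w.h.p. Theorem 1 then gives $H_{t+1}=0$, a contradiction. This proves (b).

If a run converges to $x$, then by continuity $x$ solves (\ref{ccp}) with $z^{t-1}=x$. The constraint $\lVert z\rVert_1\le aN$ is inactive at $x$, and (\ref{local}) is an equality for $z=x$ and small $h$. Hence $\ell\ge0$ on $K$, which Lemma 3(b) excludes w.h.p. This proves (c). \done

Considering a fixed number of steps is no restriction when the procedure is stopped at a fixed tolerance.

\begin{cor}
Let $1<q\le2$ and $\delta>\dfix$. Stop CCP at the first $t\geq1$ with $s_q(z^t)\ge(1-\varepsilon)s_q(z^{t-1})$, and return $\hat x=z^t$. If $T(\delta)<\infty$, then $\hat x=x$ w.h.p.\ for every sufficiently small fixed $\varepsilon>0$. If $T(\delta)=\infty$, then $\lVert\hat x-x\rVert\ge\gamma_0/2$ w.h.p.\ for every fixed $\varepsilon>0$.
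\end{cor}

\Proof Every feasible $z$ has $\lVert z\rVert_1/N\ge\lVert z^0\rVert_1/N\to\E|Z_0|>0$. With (\ref{kashin}) and the monotonicity of $s_q$ in $q$, we get $cN\le s_2(z)\le s_q(z)\le N$ on the feasible set w.h.p. So the number of steps is bounded independently of $N$, and the second claim follows from Theorem 2(b).

For $1\le t\le T(\delta)$, the variable $Z_{t-1}$ is feasible in (\ref{se}) and differs from the unique maximizer $Z_t$. H\"older's inequality gives
\[
\frac{(\E|Z_t|^q)^{1/q}}{\E|Z_t|}\ge\frac{\beta_t}{(\E|Z_{t-1}|^q)^{1-1/q}}>\frac{(\E|Z_{t-1}|^q)^{1/q}}{\E|Z_{t-1}|}.
\]
If $T(\delta)<\infty$ and $\varepsilon$ is small, then by Theorem 1 the procedure w.h.p.\ does not stop before step $T(\delta)+1$. Apply Theorem 2(a). \done

To compare with basis pursuit, define the threshold after $t$ steps by
\[
\delta_t=\sup\big(\{\dfix\}\cup\{\delta\in(\dfix,1):T(\delta)>t\}\big).
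\]
For $\delta>\delta_t$ the error of $z^t$ tends to zero, and $z^{t+1}=x$ w.h.p.

\begin{theorem}[Recovery beyond the Donoho--Tanner threshold]
Let $1<q\le2$, and let $X$ have any law allowed in Section 2. Then
\[
\dfix<\delta_0=\dDT,\qquad\text{and}\qquad\delta_{t+1}<\delta_t\quad\text{whenever }\delta_t>\dfix.
\]
Moreover, there is $\varepsilon>0$, depending on $q$ and the law of $X$, such that for every $\delta>\dDT-\varepsilon$, w.h.p.\ $z^t=x$ for all $t\ge1$.
\end{theorem}

\Remark The idea of running a second program just past the threshold of the first is due to \cite{KXAH}. Here it applies to every amplitude law, including constant amplitudes, and to every step.

The theorem is a property of the algorithm, and it is false for the global minimizer of $s_q$ on $\{Az=y\}$. A uniformly random direction $h\in K$ has $s_q(h)/N\to(\E|G|/(\E|G|^q)^{1/q})^{q/(q-1)}<1$. Suppose that the amplitudes are constant and that $\rho$ exceeds this limit. Then for every $\delta<1$, w.h.p.\ $s_q(x+uh)<s_q(x)$ for large $u$.

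\Proof The exponents $1$ and $2q-2$ lie in $[q-1,q]$ and have the same sum as its endpoints. Log-convexity of $p\mapsto\mu_p$ gives $\mu_1\mu_{2q-2}\le\mu_{q-1}\mu_q$. By (\ref{omega}),
\[
\omega_q\le1-\mu_1\mu_{q-1}/\mu_q<1,
\]
so $\dfix<\dDT$. If $\delta>\dDT$, then $z^0=x$ w.h.p., and so $T(\delta)=0$. Conversely, if $T(\delta)=0$, then (\ref{kkt}) at $t=0$ holds with $SX=|X|$ and gives $\delta\ge\E(G_0-S/\kappa)^2\ge\Delta(1)$. Hence $\delta_0=\dDT$.

For $\delta\in(\dfix,1)$, let $e_t(\delta)$ be the limit in probability of $\lVert z^t-x\rVert$. By Theorems 1 and 2(a), it equals $\lVert H_t\rVert>0$ if $t<T(\delta)$, and it is zero otherwise. We claim that $e_t$ is continuous. Given $\delta^j\to\delta$, choose $N_j\uparrow\infty$ so that, with $m=\lfloor\delta^jN_j\rfloor$, the error is within $1/j$ of $e_t(\delta^j)$ with probability at least $1/2$. Along this sequence $m/N\to\delta$, so the error also tends to $e_t(\delta)$. This proves the claim.

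Now let $\delta_t>\dfix$. Fix $\delta'\in(\dfix,\delta_t)$ and the corresponding $\gamma_0$ in (\ref{capture}). Since $e_t=0$ on $(\delta_t,1)$, continuity gives $\varepsilon\in(0,\delta_t-\delta')$ with $e_t<\gamma_0$ on $(\delta_t-\varepsilon,1)$. On this interval, w.h.p.\ $z^s=x$ for all $s>t$. Hence $\delta_{t+1}\le\delta_t-\varepsilon$. The case $t=0$ is the last assertion. \done

\section{Choice of parameter $q$}

The experiments in \cite{ZY} favor an intermediate exponent. We prove that the gain in Theorem 3 can be lost at either end, for different reasons. When $q$ is close to $1$, the iterates hardly move.

\begin{theorem}
Fix the law of $X$, the constant $a$ and the number of steps $t$. Then $\delta_t\to\dDT$ as $q\downarrow1$.
\end{theorem}

\Proof Fix $\delta<\dDT$. The variables $Z_0\ne X$ and $W_0$ do not depend on $q$. We show by induction on $t$ that $Z_t\to Z_0$ in $L^2$ as $q\downarrow1$. This implies $T(\delta)>t$, and hence $\delta_t\ge\delta$, for $q$ close to $1$.

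Suppose that $Z_{t-1}\to Z_0$. Since $\Prob(Z_{t-1}\ne0)=\delta=\Prob(Z_0\ne0)$, we have
\[
\Prob(Z_{t-1}\ne0,\,Z_0=0)=\Prob(Z_{t-1}=0,\,Z_0\ne0)\to0.
\]
So $\varphi(Z_{t-1})\to\sign Z_0$ in probability. The convergence also holds in $L^2$, because these variables are bounded in $L^4$ for $q\le3/2$. By (\ref{kashin}) and Theorem 1, $\lVert Z_t\rVert$ is bounded uniformly in $q$. Moreover $\beta_t\ge\E|Z_{t-1}|^q/\E|Z_{t-1}|\to1$. It follows that $\E(|Z_t|-Z_t\sign Z_0)\to0$.

We have $|W_0|\le1$, and $W_0=\sign Z_0$ on $\{Z_0\ne0\}$. Also $W_0$ is orthogonal to $H_0$ and $H_t$, so $\ip{W_0}{Z_t}=\E|Z_0|$. Hence
\[
0\le\E|Z_t|-\E|Z_0|=\E(|Z_t|-W_0Z_t)\le2\,\E(|Z_t|-Z_t\sign Z_0)\to0.
\]
Take any $q_j\downarrow1$. By Theorem 1 we can choose $N_j\uparrow\infty$ so that, with exponent $q_j$, the quantities $\lVert z^t\rVert_1/N$ and $\lVert z^t-z^0\rVert$ differ from $\E|Z_t|$ and $\lVert Z_t-Z_0\rVert$ by $o(1)$ in probability. Along this sequence $F_0(z^t-x)\le v_0+o(1)$. Lemma 2(a) at step $0$ does not involve $q$. Together with the midpoint argument (\ref{par}), it gives $\lVert z^t-z^0\rVert\to0$. Thus $Z_t\to Z_0$. \done

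When $q>2$, CCP can move away from a signal that basis pursuit has already recovered. In that case the threshold is explicit and holds for any number of steps.

\begin{theorem}
Let $2<q<\infty$. In addition to the assumptions of Section 2, suppose that $N^{-1}\sum_i|x_i|^{2q-2}\to\E|X|^{2q-2}<\infty$ and that
\begin{align}
\mu_1\mu_{2q-2}>2\mu_{q-1}\mu_q. \label{bad}
\end{align}
Then $\dfix>\dDT$. If $\delta>\dfix$, then w.h.p.\ $z^t=x$ for all $t$. If $\delta<\dfix$, then w.h.p.\ no run of (\ref{ccp}) converges to $x$. For each such $q$ and each $\rho$, there are bounded laws satisfying (\ref{bad}) with $\dfix$ arbitrarily close to $1$.
\end{theorem}

\Remark For the Gaussian amplitudes used in \cite{ZY} and $q=5$, we have $\mu_1/\mu_5=1/8$, $\mu_4=3$ and $\mu_8=105$. Hence $\omega_5=121/64>1$, and (\ref{bad}) holds. In the limit, the exponent $5$ tested there is therefore worse than basis pursuit, while the exponents $1.1$, $1.5$ and $2$ are better.

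\Proof By (\ref{omega}), condition (\ref{bad}) says that $\omega_q>1$, so $\dfix>\dDT$. The moment assumption gives $\lVert\sign(x)-c(x)\rVert^2\to\rho\omega_q$. If $\delta>\dfix$, then $z^0=x$ w.h.p. Inequality (\ref{local}) with $z=x$ and Lemma 3(a) then show that all later iterates equal $x$. For $\delta<\dfix$ the proof of Theorem 2(c) applies unchanged.

Finally, conditionally on $X\ne0$, let $|X|=M$ with probability $M^{-q}$ and $|X|=1$ otherwise. As $M\to\infty$ we have $\mu_1\to1$, $\mu_{q-1}\to1$ and $\mu_q\to2$, whereas $\mu_{2q-2}\ge M^{q-2}\to\infty$. So $\omega_q\to\infty$ and $\dfix\to1$. \done

\section{Conclusion}

For $1<q\le2$ and noiseless Gaussian measurements in the proportional regime, we derived the exact asymptotics of CCP and a criterion for exact recovery in boundedly many steps. The procedure needs strictly fewer measurements than basis pursuit for every signal law. Among finite exponents, $1<q\le2$ is exactly the range with this property.

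We have not shown that $\{\delta>\dfix:T(\delta)<\infty\}$ is an interval, nor determined $\lim_t\delta_t$. Theorem 2(b) does not cover a number of steps that grows with $N$. A state evolution for $q>2$ would require control of higher moments of the iterates. Noisy measurements and coherent matrices also remain to be treated.

\end{document}
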